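# Spare Heads: Order-Optimal Prompt Paths for Summed Attention with Common Normalizers

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt shared by all images often cannot move their features along the shortest path. Zheng et al. (2026) quantified this obstruction for one frozen attention head and showed that adding a second head's output removes it. We determine how far that remedy extends in their model, where scalar heads have common content normalizers and zero content values. Suppose each endpoint uses $k$ heads and the transition may use $k+s$. For endpoints with nonnegative prompt values and $1\le s\le k$, the worst-case ratio of minimum action to squared Wasserstein distance lies **between $k/s$ and $600\,k/s$**. For $s=0$ it is infinite. Thus **one spare head** gives a bound that holds for every data set. The upper bound comes from a single path, chosen without seeing the images, along which every image's feature moves monotonically. Nonnegativity is essential: for endpoints with signed prompt values, the ratio is **unbounded for every $s<k$**.

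## 1 Introduction

Visual prompt tuning adapts a frozen transformer through a few tokens that all images share (Jia et al., 2022). When these tokens are replaced gradually, the feature distribution traces a path, and frozen attention limits which paths are available. Zheng et al. (2026) measure the limitation by comparing the least kinetic action of an attainable path with the squared Wasserstein distance between its endpoints. For one scalar head and positive endpoints that are not rescalings of each other, three distinct content normalizers force a strict gap.

They also give a remedy. If two independently controlled heads are summed, one can fade out the old response while the other fades in the new one. This construction relies on each endpoint leaving half of the heads idle. For endpoints that occupy $k$ heads, it needs $k$ more. We ask: *how short can a transition be when only a few heads are spare?*

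We work in the model of that construction: scalar heads with common normalizers, zero content values, and summed outputs. The answer depends on the signs of the endpoint prompt values. The table gives the worst case, over all data sets and endpoints, of minimum action divided by the images' mean squared displacement.

| Spare heads | Nonnegative endpoints | Signed endpoints |
|---|---|---|
| $s=0$ | $\infty$ | $\infty$ |
| $1\le s<k$ | between $k/s$ and $600\,k/s$ | $\infty$ |
| $s\ge k$ | $1$ | $1$ |

The last row is the cross-fade. The lower bound $k/s$ comes from a response that looks like a staircase with $k$ steps. Shifting one step cheaply occupies a spare head, so only $s$ steps can be shifted cheaply at once.

The upper bound is the harder direction. The obvious plan is to cross-fade $s$ heads at a time. It fails because changes in different heads can cancel. An image may have the same feature at both endpoints and still move under each partial cross-fade, and a data set can contain arbitrarily many copies of that image. We instead move the heads together so that no image ever reverses direction.

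We make three contributions in this model. ➊ We prove the **lower bound $k/s$** for nonnegative endpoints, even when intermediate prompt values may have either sign. ➋ We match it up to an absolute constant with a **monotone, data-independent path**. ➌ We show that for signed endpoints, a bounded ratio **requires doubling** the number of heads.

## 2 Related Work

**Prompt paths and shared attention.** Petrov et al. (2024) split a prompted attention output into content and prompt terms. Zheng et al. (2026), the closest prior work, use this split to solve the one-head action problem exactly. They also show that gaps add across aligned concatenated heads. Their result for summed heads is the case $k=s=1$ here. We use their model and their definition of action. We know of no earlier bounds for the range $0<s<k$.

**Extra width and constrained distance.** Spare units are known to connect minima of neural networks. Kuditipudi et al. (2019) connect solutions that tolerate dropping half their units, and Şimşek et al. (2021) connect permuted minima with one extra neuron per layer. Those results control the loss along a path, whereas we control its length in function space. Kerner et al. (2018) prove that intrinsic and ambient distances are comparable for matrices of bounded rank in the Frobenius norm. Our comparison must hold in every weighted norm that a data set induces, and this is why spare heads are needed. The form of the trade-off resembles resource augmentation in paging (Sleator and Tarjan, 1985).

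**Rational interpolation.** Our lower bounds use two classical tools: the rank of a Loewner matrix (Antoulas and Anderson, 1986) and the linear-fractional description of rational interpolants (Antoulas et al., 1990). The upper bound moves atoms of a positive measure by extremal arguments, in the tradition of Krein and Nudelman (1977). Its passage from local descent to a global path is in the spirit of Ekeland (1974). We prove the versions we need.

## 3 Preliminaries

### 3.1 Summed attention and the attainable family

Consider a scalar head with a common query and zero content values. An image enters only through its *normalizer* $Z>0$, the unnormalized attention mass of its own tokens. The prompts enter through their mass $\kappa>0$ and their weighted value $w\in\mathbb R$, and the output is $w/(Z+\kappa)$. Summing $H$ heads with the same normalizers gives the *response*

$$
f(Z)=\sum_{h=1}^H\frac{w_h}{Z+\kappa_h},\qquad \kappa_h>0 .
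$$

Let $\mathcal F_H$ be the set of these responses. Let $\mathcal F_H^+$ be the subset with all weights $w_h\ge0$, and put $\mathcal F^+=\bigcup_H\mathcal F_H^+$. Repeating the two-head block of Zheng et al. (2026) realizes $\mathcal F_H$ with frozen maps: head $h$ reads its own two prompt coordinates, which are set to $(\log\kappa_h,\,w_h/\kappa_h)$.

A *data set* is a list $Z_1,\dots,Z_N>0$, with repetitions allowed. The feature law of $f$ is $\mu_f=N^{-1}\sum_i\delta_{f(Z_i)}$.

### 3.2 Distribution paths and worst-case action

For endpoints $f_0,f_1$, let $\mathcal E_H$ be the infimum of $\int_0^1|\dot\mu_t|_{W_2}^2\,dt$ over absolutely continuous paths from $\mu_{f_0}$ to $\mu_{f_1}$ that lie in $\{\mu_f:f\in\mathcal F_H\}$ at every time. Here $|\dot\mu_t|_{W_2}$ is the metric speed (Ambrosio et al., 2008). Put

$$
D^2=W_2^2(\mu_{f_0},\mu_{f_1}),\qquad
B=\frac1N\sum_i\bigl(f_1(Z_i)-f_0(Z_i)\bigr)^2 .
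$$

For $N$ equally weighted atoms on the line, $W_2^2$ is the mean squared difference of the sorted atoms (Peyré and Cuturi, 2019). Hence $D^2\le B$. Equality holds for nonnegative endpoints, because both responses are nonincreasing in $Z$.

For $H\ge k\ge1$, define

$$
\Gamma^+(k,H)=\sup_{f_0,f_1\in\mathcal F_k^+}\frac{\mathcal E_H}{B},\qquad
\Gamma^\pm(k,H)=\sup_{f_0,f_1\in\mathcal F_k}\frac{\mathcal E_H}{B},
$$

where the suprema also range over all data sets with $B>0$. The cross-fade $(1-t)f_0+tf_1$ shows that both equal $1$ when $H\ge2k$.

### 3.3 Monotone paths and nodes

A path of responses $(f_t)_{0\le t\le1}$ has *pace* $M$ if, for every $Z\ge0$, the function $t\mapsto f_t(Z)$ is monotone and Lipschitz with constant $M|f_1(Z)-f_0(Z)|$. Such a path satisfies

$$
\int_0^1\dot f_t(Z)^2\,dt\le M\bigl(f_1(Z)-f_0(Z)\bigr)^2 , \tag{1}
$$

so its action is at most $MB$ on every data set.

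A *node* of $f\in\mathcal F^+$ is a mass $x$ whose total weight $w_f(x)$ is positive. We set $w_f(x)=0$ at other points. We write $[f,f^*]$ for the set of responses in $\mathcal F^+$ whose value lies between $f(Z)$ and $f^*(Z)$ at every $Z\ge0$.

## 4 Method: Interpolation with Spare Heads

### 4.1 The trade-off for nonnegative endpoints

**Theorem 4.1 (Cost of a transition with $s$ spare heads).** *For $1\le s\le k$,*

$$
\frac ks\le\Gamma^+(k,k+s)\le600\,\frac ks .
$$

*Moreover, $\Gamma^+(k,k)=\infty$ for every $k\ge1$.*

In particular, $2k$ heads are necessary to close the gap for all nonnegative endpoints, while $k+1$ suffice to bound the ratio. Appendix B proves the lower bounds. The upper bound follows from (1) and a stronger statement.

**Theorem 4.2 (One path for all data sets).** *Let $1\le s\le k$. Any two responses in $\mathcal F_k^+$ are joined by a path in $\mathcal F_{k+s}^+$ of pace $600\,k/s$.*

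This guarantee applies to each image separately. Along the path, a fixed threshold classifier changes an image's prediction at most once. It makes no change if the two endpoint predictions agree.

### 4.2 Constructing the path

We join a chain of intermediate responses by inexpensive moves. A move is inexpensive if the masses change little, however much the weights change.

**Proposition 4.3 (Short moves).** *Write $f,f^*\in\mathcal F_H^+$ with masses $\kappa_h,\kappa_h^*$, $1\le h\le H$, allowing zero weights. Suppose the union of the intervals between $\kappa_h$ and $\kappa_h^*$ has measure at most $\Lambda$ with respect to $dx/x$. Then for every $M>e^\Lambda$, a path in $\mathcal F_H^+$ of pace $M$ joins $f$ to $f^*$.*

We will replace old nodes by new ones in increasing order. This requires old heads to be released as quickly as new ones are occupied. A suitable waypoint ensures that they are.

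**Proposition 4.4 (A common waypoint).** *For $f_0,f_1\in\mathcal F_k^+$, there is $f^*\in[f_0,f_1]$ with nodes $b_1<\dots<b_n$, where $n\le k$, such that each of $f_0,f_1$ has at most $k-i$ nodes above $b_i$ for every $i$.*

Fix such an $f^*$ and put $b_0=0$. Say that a response satisfies $(I_j)$ if it has at most $k-i$ nodes above $b_i$ for every $j\le i\le n$. The main step splices the first $j$ nodes of $f^*$ onto the larger nodes of the current response.

**Proposition 4.5 (Splicing).** *Let $1\le j\le n$, and let $f\in\mathcal F^+$ satisfy $(I_j)$. Let $c_1<\dots<c_m$ list $b_1,\dots,b_j$ followed by the nodes of $f$ above $b_j$, so that $m\le k$. Then there are $w_h\ge0$ and $x_h>0$ such that*

$$
\hat f=\sum_{h=1}^m\frac{w_h}{Z+x_h}\in[f,f^*],\qquad
\sum_{h=1}^m\Bigl|\log\frac{x_h}{c_h}\Bigr|\le\frac94,
$$

*and $\hat f$ satisfies $(I_j)$.*

The total correction to the masses is at most $9/4$, whatever the number of heads and the spacing of the nodes. Splicing at $j=s,2s,\dots$ therefore gives $O(k/s)$ short moves, each using at most $s$ spare heads. Appendix A contains the proofs.

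### 4.3 What changes with signed values

**Theorem 4.6 (Signed endpoints require doubling).**

*(a) If $k\le H\le2k-1$, then $\Gamma^\pm(k,H)=\infty$.*

*(b) Let $k\le H\le2k-3$, and fix any $2k$ distinct positive numbers. There are endpoints in $\mathcal F_k$, with masses in $[1,3]$, for which $\mathcal E_H/B$ is unbounded over data sets that take only those $2k$ values.*

Part (b) shows that the signed obstruction needs neither many normalizers nor widely spread ones. For comparison, nonnegative endpoints with masses in $[1,3]$ satisfy $\mathcal E_k\le3D^2$ on every data set, by Proposition 4.3. Appendix C proves both parts.

## 5 Conclusion

For summed scalar heads with common normalizers and zero content values, $s$ spare heads give a worst-case action ratio of order $k/s$ between nonnegative $k$-head endpoints, for $1\le s\le k$. For signed endpoints, no bounded ratio is possible with fewer heads than the cross-fade uses.

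We have not optimized the constant $600$, and the exact value of $\Gamma^+(k,k+s)$ for $0<s<k$ remains open. Our path is obtained by compactness. As in the action problem of Zheng et al. (2026), it is attainable at every time, but we do not claim that the prompt tokens vary continuously. The lower bounds are worst-case constructions, and we make no claim about trained transformers.

---

# Technical Appendices

## A Proofs of the upper bound

We use the following compactness throughout. Consider responses in $[f,f^*]$ with a bounded number of terms and with masses in a compact subset of $(0,\infty)$. Their values at $Z=0$ bound their weights, so their parameters have convergent subsequences. Membership in $[f,f^*]$ passes to the limit. So does any upper bound on the number of nodes in a fixed open set.

### A.1 Local moves

Fix $\phi,f^*\in\mathcal F^+$ and put $g=f^*-\phi$. A node of $f^*$ is *vacant* if it is not a node of $\phi$. A point $y>0$ is a *pivot* in either of two cases:

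- $y$ is a node of $\phi$ with $w_\phi(y)\ge w_{f^*}(y)$. We then put $\gamma_y=1-w_{f^*}(y)/w_\phi(y)\in[0,1]$.
- $y$ is a node of neither response, and $g(-y)=0$.

Let $b$ be vacant, and suppose there is a nearest node $e<b$ of $\phi$ or $f^*$. If $e$ is a pivot, set $b^-=e$. Otherwise $g$ has positive residues at $-b$ and $-e$ and no pole between them. It therefore has a zero between them, which gives a pivot $b^-\in(e,b)$. This is where nonnegativity of the target enters. Define $b^+$ in the same way from the nearest node above $b$, when there is one.

Next, let $y_i$ be distinct, with $b_i\ne y_i$, and suppose the intervals between $y_i$ and $b_i$ have disjoint interiors. Then

$$
\prod_i\frac{Z+b_i}{Z+y_i}=1+\sum_i\frac{\pi_i}{Z+y_i},\qquad
\pi_i=(b_i-y_i)\prod_{l\ne i}\frac{b_l-y_i}{y_l-y_i}. \tag{2}
$$

Each $\pi_i$ is zero or has the sign of $b_i-y_i$. The left side is positive at $Z=-x$ whenever $x$ lies outside all the closed intervals.

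**Lemma A.1.** *Let $\sigma(Z)=\sigma_\infty+\sum_y\pi_y/(Z+y)$, where the sum runs over finitely many pivots. Assume $\sigma>0$ on $[0,\infty)$ and $\sigma(-b)\ge0$ at every vacant $b$. Put $S(Z)=\sum_y\gamma_y\pi_y/(Z+y)$, summed over those pivots that are nodes of $\phi$. For small $\epsilon>0$,*

$$
\phi_\epsilon=\phi+\frac{\epsilon\sigma}{1+\epsilon S}\,g\ \in[\phi,f^*].
$$

*Its nodes are as follows. A node $y$ of $\phi$ at which $S$ has a pole moves to $y+\epsilon\gamma_y\pi_y+O(\epsilon^2)$. The other nodes of $\phi$ stay fixed. A new node appears at each vacant $b$ with $\sigma(-b)>0$.*

**Proof.** The function $S\phi+\sigma g$ has no double pole. Indeed, at a pivot $y$ that is a node of $\phi$, the coefficient of $(Z+y)^{-2}$ is

$$
\pi_y\bigl(\gamma_yw_\phi(y)+w_{f^*}(y)-w_\phi(y)\bigr)=0 .
$$

At pivots of the second kind it has no pole, since $g$ vanishes there.

Let $Q=\prod(Z+y)$ over the nodes of $\phi$. Then

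$$
\phi_\epsilon=\frac{Q\phi+\epsilon Q(S\phi+\sigma g)}{Q(1+\epsilon S)} .
$$

The numerator has poles only at the points $-b$ with $b$ vacant. The denominator is a monic polynomial close to $Q$, and its simple real roots give the stated positions. The weights at these positions tend to the positive weights of $\phi$ as $\epsilon\to0$. The weight at a vacant $b$ is

$$
\frac{\epsilon\sigma(-b)\,w_{f^*}(b)}{1+\epsilon S(-b)}\ge0 .
$$

Since $\phi_\epsilon$ vanishes at infinity, it belongs to $\mathcal F^+$. Finally, $\sigma$ and $S$ are bounded on $[0,\infty)$, so $0<\epsilon\sigma/(1+\epsilon S)<1$ there for small $\epsilon$. ∎

### A.2 Short moves

**Proof of Proposition 4.3.** Call the components of the union of the closed intervals *cells*. The *capacity* of a cell is the number of indices $h$ whose interval it contains. Let $\mathcal K$ consist of the responses in $[f,f^*]$ whose nodes all lie in cells and do not exceed any capacity. This set is compact and contains $f$ and $f^*$.

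*A direction at every point.* Fix $\phi\in\mathcal K$. In each cell, list the nodes of $\phi$ or $f^*$ in increasing order. Assign pivots to vacant entries as follows.

- Suppose $\phi$ is below capacity. Assign $b^-$ to each vacant $b$ that is not the first entry.
- Suppose $\phi$ is at capacity. Its nodes are then at least as numerous as the vacant entries. So the list starts or ends with a node of $\phi$, or two nodes of $\phi$ are adjacent. We can thus split it into an initial part that is empty or ends with a node of $\phi$, and a final part that is empty or starts with one. Assign $b^+$ in the initial part and $b^-$ in the final part.

The closed intervals between vacant nodes and their pivots are disjoint and lie in cells. They avoid any unassigned vacant node. Let $\sigma$ be the product (2) over these intervals.

Lemma A.1 applies to $\sigma$ and to its positive multiples. Each moving node travels toward its assigned vacant node and stays in its cell. A cell gains at most one node, and only if it was below capacity. Hence $\phi_\epsilon\in\mathcal K$ for small $\epsilon$.

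On $[0,\infty)$, the logarithm of $(Z+b)/(Z+y)$ has oscillation $|\log(b/y)|$. Thus $\sup\sigma/\inf\sigma\le e^\Lambda$ there. Rescale $\sigma$ so that $1<\inf\sigma\le\sup\sigma<M$. Uniformly in $Z\ge0$,

$$
\partial_\epsilon\log\Bigl(1-\frac{\epsilon\sigma}{1+\epsilon S}\Bigr)=-\sigma+O(\epsilon).
$$

So every point of $\mathcal K$ starts a short path $\phi_t$ in $\mathcal K$ for which $g_t=f^*-\phi_t$ satisfies

$$
e^{-M(t-t')}|g_{t'}(Z)|\le|g_t(Z)|\le e^{-(t-t')}|g_{t'}(Z)|
\qquad(t'\le t,\ Z\ge0). \tag{3}
$$

*A global path.* Condition (3) is preserved under concatenation. By Zorn's lemma, take a maximal path in $\mathcal K$ that starts at $f$ and satisfies (3). If its time interval were bounded, it would have a pointwise limit by monotonicity. That limit would lie in $\mathcal K$ by compactness, and the path could be extended. So the path is defined on $[0,\infty)$.

It moves monotonically to $f^*$ at every $Z$, and (3) gives $|\dot\phi_t(Z)|\le Me^{-t}|g_0(Z)|$ almost everywhere. The time change $\tau=1-e^{-t}$ yields pace $M$. ∎

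### A.3 The common waypoint

**Proof of Proposition 4.4.** Call $\phi$ a *shift* of $f_c$, for $c\in\{0,1\}$, if it arises by moving the nodes of $f_c$ weakly to the right and choosing arbitrary nonnegative weights. We do not allow a node to pass the largest node of the two endpoints.

Consider pairs $(\phi_0,\phi_1)$ such that $\phi_c$ is a shift of $f_c$ and the sequence $f_0(Z),\phi_0(Z),\phi_1(Z),f_1(Z)$ is monotone for every $Z\ge0$. These pairs form a nonempty compact set. Choose one that minimizes $\int_0^1|\phi_1-\phi_0|\,dZ$.

Suppose $\phi_0\ne\phi_1$. By symmetry, assume the smallest node of the pair is a node of $\phi_0$. With $\phi_1$ as the target, every vacant $b$ then has a pivot $b^-$. Apply Lemma A.1 with $\sigma=\prod_b(Z+b)/(Z+b^-)$. No node is created, and every moving node travels rightward toward a node of $\phi_1$. The new pair is admissible and has a smaller integral, a contradiction.

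Hence $f^*=\phi_0=\phi_1$ is a shift of both endpoints. Its first $i$ nodes come from $i$ distinct nodes of $f_c$, all at most $b_i$. This proves the claim. ∎

### A.4 Splicing

**Proof of Proposition 4.5.** We first push the nodes below $b_j$ toward $b_1,\dots,b_j$. We then thin them, from right to left, until one remains for each $b_i$. A single extremal argument performs both stages.

*States.* Let $K$ be the number of nodes of $f$. For $i\le j$, let $y_i^0$ be the smallest node of $f$ in $(b_{i-1},b_i)$, or $b_i$ if there is none. A *state* consists of an integer $0\le l\le j$, numbers $y_i\in[y_i^0,b_i]$ for $i\le l$, and a decomposition

$$
\phi=\psi+\sum_{h=l+1}^m\frac{w_h}{Z+x_h},\qquad \psi\in\mathcal F^+,\quad w_h\ge0,\quad x_h>0.
$$

We call the terms of the sum *labeled*. Put

$$
\Lambda=\sum_{i\le l}\log\frac{b_i}{y_i},\qquad
\Delta=\sum_{h>l}\Bigl|\log\frac{x_h}{c_h}\Bigr| .
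$$

A state must satisfy three conditions:

1. $\phi\in[f,f^*]$, and $\phi$ satisfies $(I_j)$.
2. All nodes of $\psi$ lie in $\bigcup_{i\le l}[y_i,b_i]$, and at most $K+j-l$ of them lie outside $\{b_1,\dots,b_{l-1}\}$.
3. $\Delta\le\frac94e^{-\Lambda}$.

The response $f$ gives a state with $l=j$ and $\Delta=0$. The states form a compact set; the count in condition 2 serves only to ensure this. Choose a state that minimizes $\Lambda$ and, subject to that, minimizes $l$. If $l=0$, then $\psi=0$ and $\hat f=\phi$ proves the proposition. Assume $l\ge1$.

*Reductions.* Every $y_i<b_i$ is a node of $\psi$, since otherwise we could increase it. Such a point is not a node of $f^*$, so it is a pivot with $\gamma_{y_i}=1$.

Also $y_l<b_l$. Otherwise we could turn the term of $\psi$ at $b_l$, possibly of weight zero, into a labeled term with $x_l=b_l=c_l$. This would lower $l$ without changing $\Lambda$ or $\Delta$.

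By transferring weight between terms at the same position, we may assume that each node of $\phi$ is carried either by $\psi$ alone or by one labeled term. In the moves below, labeled terms of weight zero stay in place and new nodes are assigned to $\psi$. Each $y_i<b_i$ follows its node. Dots denote right derivatives at $\epsilon=0$.

*Case 1: $e^\Lambda\ge2$.* Using (2), write

$$
\lambda(Z)=\prod_{\substack{i\le l\\ y_i<b_i}}\frac{Z+b_i}{Z+y_i}=1+\sum_i\frac{p_i}{Z+y_i},\qquad
\rho(Z)=\prod_{\substack{b>b_l\\ b\text{ vacant}}}\frac{Z+b}{Z+b^-}=1+\sum_z\frac{q_z}{Z+z}.
$$

Here $p_i,q_z\ge0$, and every pivot $z$ is at least $b_l$. Apply Lemma A.1 to $\sigma=\lambda\rho$. We have $\sigma(-b)=0$ at every vacant $b$, except at nodes $b_i=y_i$ with $i<l$, where it is positive.

The node $y_i$ moves right with speed $p_i\rho(-y_i)\ge p_i\rho(0)$. A node at a pivot $z$ moves right with speed at most $q_z\lambda(-z)\le q_z$. It does not move if $z=b_l$, because $\lambda(-b_l)=0$. So the only nodes of $\psi$ that move are the $y_i$, and condition 2 is preserved. Moreover,

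$$
-\dot\Lambda\ge\rho(0)\sum_i\frac{p_i}{y_i}=\rho(0)(e^\Lambda-1),\qquad
\dot\Delta\le\sum_z\frac{q_z}{z}=\rho(0)-1 .
$$

The derivative of $\frac94e^{-\Lambda}$ is therefore at least $\frac94(1-e^{-\Lambda})\rho(0)\ge\frac98\rho(0)$. This exceeds $\dot\Delta$, so condition 3 is preserved.

It remains to check $(I_j)$. For $i\ge j$ and small $\epsilon$, the number of nodes above $b_i$ increases only if a node at $b_i$ moves right. Then $b_i=b^-$ for some vacant $b$. It follows that $b=b_{i+1}$ and that $\phi$ has no node in $(b_i,b_{i+1}]$. So $\phi$ had at most $k-i-1$ nodes above $b_i$, and $(I_j)$ still holds. We have found a state with smaller $\Lambda$, a contradiction.

*Case 2: $e^\Lambda<2$.* Now $\frac94e^{-\Lambda}>1$.

Suppose first that $y_l$ is the only node of $\psi$ in $[y_l,b_l]$. Make it a labeled term with $x_l=y_l$, and lower $l$ by one. This decreases $\Lambda$ by $d=\log(b_l/y_l)>0$ and increases $\Delta$ by $d$. Condition 3 is preserved because $\frac94e^{-\Lambda+d}\ge\frac94e^{-\Lambda}+d$. This contradicts minimality.

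So $\psi$ has a node in $(y_l,b_l]$. Define $\rho$ and $q_z$ as above, but with the product over all vacant $b\ge b_l$. The extra node ensures that every pivot $z$ exceeds $y_l$. Apply Lemma A.1 to

$$
\sigma(Z)=\frac{\rho(Z)}{Z+y_l}.
$$

Here $\sigma(-b)=0$ for vacant $b\ge b_l$, and $\sigma(-b)>0$ for vacant $b<b_l$. The node $y_l$ moves right with speed

$$
v=\rho(-y_l)=1+\sum_z\frac{q_z}{z-y_l}.
$$

A node at a pivot $z$ moves left with speed at most $q_z/(z-y_l)$, and all other nodes stay fixed. Conditions 1 and 2 are preserved, since only $y_l<b_j$ moves right and new nodes appear only among $b_1,\dots,b_{l-1}$.

The left-moving nodes lie above $y_l$ and have total speed less than $v$. Hence $\dot\Delta<v/y_l=-\dot\Lambda$. Since $\frac94e^{-\Lambda}>1$, condition 3 is preserved. Again $\Lambda$ decreases, a contradiction. ∎

### A.5 Assembling the path

**Proof of Theorem 4.2.** Take $f^*$ from Proposition 4.4. Put $f^{(0)}=f_0$, which satisfies $(I_0)$. Let $j_r=\min\{rs,n\}$ and $R=\lceil n/s\rceil$. For $1\le r\le R$, obtain $f^{(r)}$ by applying Proposition 4.5 to $f^{(r-1)}$ at $j_r$. This is allowed because $(I_{j_{r-1}})$ implies $(I_{j_r})$.

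*Counting heads.* Fix $r$, and put $j=j_{r-1}$ and $j'=j_r$. Let $x_1,\dots,x_m$ be the masses of $f^{(r-1)}$ supplied by the previous splice, or the nodes of $f_0$ if $r=1$. We may sort them, because monotone matching on a line minimizes the sum of distances. Thus

$$
x_1\le\dots\le x_m,\qquad m\le k,\qquad \sum_{h\le j}|\log(x_h/b_h)|\le\tfrac94 .
$$

Let $\mathcal T$ be the set of nodes of $f^{(r-1)}$ that lie above $b_j$ or belong to $\{x_{j+1},\dots,x_m\}$. We claim $|\mathcal T|\le k-j$. If $j=0$ or $x_j\le b_j$, then $\mathcal T\subseteq\{x_{j+1},\dots,x_m\}$. Otherwise all of $\mathcal T$ lies above $b_j$, and $(I_j)$ applies.

Let $x_h'$ be the masses of $f^{(r)}$, matched to the points $c_h$ of Proposition 4.5. Represent both responses on the following heads:

- For $h\le j$, one head goes from $x_h$ to $x_h'$.
- For $j<h\le j'$, one head stays at $x_h'$ and starts with weight zero.
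- Each node in $\mathcal T$ has one head. If the node lies above $b_{j'}$, it is some $c_h$, and its head goes to $x_h'$. Otherwise the head stays in place and ends with weight zero.

These heads cover every node of both responses, and there are at most $j'+k-j\le k+s$ of them. Their total logarithmic displacement is at most $9/4+9/4$. Since $e^{9/2}<100$, Proposition 4.3 gives a path in $\mathcal F_{k+s}^+$ of pace $100$ from $f^{(r-1)}$ to $f^{(r)}$.

One more such move joins $f^{(R)}$ to $f^*$. It sends the first $n$ masses to $b_1,\dots,b_n$ and fades out the other heads.

*Concatenation.* Repeat the construction from $f_1$ and reverse it. This gives at most $2(\lceil k/s\rceil+1)\le6k/s$ moves from $f_0$ to $f_1$. At each $Z$ they all run in the same direction, because $f^*\in[f_0,f_1]$ and $f^{(r)}\in[f^{(r-1)},f^*]$. Each move therefore has displacement at most $|f_1(Z)-f_0(Z)|$. Giving the moves equal time yields pace $600\,k/s$. ∎

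## B The lower bound for nonnegative endpoints

### B.1 From weighted coordinates to empirical laws

A path of laws could in principle save action by permuting images. Suitable multiplicities rule this out.

Fix distinct normalizers $Z_1,\dots,Z_d$ and weights $\omega_i>0$. A *tracked path* is an absolutely continuous curve $z(t)\in\mathbb R^d$ from $(f_0(Z_i))_i$ to $(f_1(Z_i))_i$ such that each $z(t)$ is the value vector of some response in $\mathcal F_H$. Its action is $\int_0^1\sum_i\omega_i\dot z_i^2\,dt$. The *endpoint cost* is $\sum_i\omega_i(f_1(Z_i)-f_0(Z_i))^2$.

**Lemma B.1.** *Suppose the endpoint cost is positive and every tracked path has action at least $C$ times that cost. Then the supremum of $\mathcal E_H/B$, over data sets with values in $\{Z_1,\dots,Z_d\}$, is at least $C$.*

**Proof.** For large $L$, repeat $Z_i$ exactly $n_i=2^d\lceil L\omega_i\rceil+2^{i-1}$ times. The subset sums of the $n_i$ are distinct modulo $2^d$. So the mass of each atom of a feature law identifies the indices that take that value. The map from $z\in\mathbb R^d$ to its sorted list of $N$ atoms is thus injective. It is also continuous and proper, so its inverse on its image is continuous.

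An admissible law path gives an absolutely continuous sorted vector $q(t)$, and hence a continuous curve $z(t)$ with the required endpoints. The interval $z_i([t',t])$ is covered by the intervals $q_l([t',t])$. Therefore

$$
|z_i(t)-z_i(t')|\le\sum_l\int_{t'}^t|\dot q_l| ,
$$

and $z$ is a tracked path.

Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. So the law path has action $N^{-1}\int_0^1\sum_in_i\dot z_i^2\,dt$. Finally, $n_i/(2^dL)\to\omega_i$ as $L\to\infty$. ∎

### B.2 A response with $H$ heads has at most $H$ separated steps

**Lemma B.2.** *Fix $H$ and $C,\delta>0$, and let $T$ be sufficiently large in terms of these. Let $0<u_1<v_1<\dots<u_{H+1}<v_{H+1}$ have consecutive ratios at least $T$. No $f\in\mathcal F_H$ satisfies both $|f|\le C$ at all these points and $|f(u_i)-f(v_i)|\ge\delta$ for every $i$.*

**Proof.** The scaled Loewner matrix

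$$
A_{il}=\frac{f(u_i)-f(v_l)}{1-u_i/v_l}=\sum_{h=1}^H\frac{w_h}{u_i+\kappa_h}\cdot\frac{v_l}{v_l+\kappa_h}
$$

has order $H+1$ and rank at most $H$. Suppose both conditions hold and $T\ge2$. In absolute value, all entries are at most $4C$, the diagonal entries are at least $\delta$, and the entries below the diagonal are at most $2C/(T-1)$. Hence $|\det A|\ge\delta^{H+1}-O(1/T)>0$ for large $T$, a contradiction. ∎

### B.3 The staircase

**Proof of the lower bounds in Theorem 4.1.** Let $H=k+s$ with $0\le s\le k$. Fix $n\ge1$ and $0<\delta<1/4$.

*The example.* Take $Z_i=T^{2i}$ for $1\le i\le k(n+2)$, and divide these points into $k$ consecutive blocks of $n+2$. Call the first and last points of each block *pins* and the other points *probes*. Probes have weight $1$, and pins have weight $(2kn/\delta)^2$.

Let $a_j$ be $T$ times the first pin of block $j$, and let $b_j$ be its last pin divided by $T$. Set

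$$
f_0(Z)=\sum_{j=1}^k\frac{a_j}{Z+a_j},\qquad f_1(Z)=\sum_{j=1}^k\frac{b_j}{Z+b_j}.
$$

As $T\to\infty$, the values in block $j$ have these limits:

| | First pin | Probes | Last pin |
|---|---|---|---|
| $f_0$ | $k-j+1$ | $k-j$ | $k-j$ |
| $f_1$ | $k-j+1$ | $k-j+1$ | $k-j$ |

The endpoint cost therefore tends to $kn$. Take $T$ large enough that all endpoint values are within $\delta/2$ of their limits.

*Few probes are in transit at once.* Consider a tracked path with action $\mathcal A\le(kn)^2$. By Cauchy–Schwarz, each pin moves by at most $\delta/2$ and each probe by at most $kn$. So the pins stay within $\delta$ of their limits, and all values are bounded by $kn+k+1$.

Say that a probe in block $j$ is *in transit* when its value lies in $[k-j+2\delta,\ k-j+1-2\delta]$. A block with at least two probes in transit supplies two pairs for Lemma B.2: its first pin with the earlier probe, and the later probe with its last pin. Every other block supplies one pair, formed by its pins.

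For large $T$, the lemma permits at most $k+s$ pairs. So at any time, at most $s$ blocks have two or more probes in transit. In total, at most $sn+k$ probes are in transit.

*The action bound.* Each of the $kn$ probes travels a distance of at least $1-4\delta$ while in transit. Cauchy–Schwarz gives

$$
kn(1-4\delta)\le\int_0^1\sum_{i\text{ in transit}}|\dot z_i|\,dt\le\sqrt{(sn+k)\,\mathcal A}.
$$

The resulting lower bound on $\mathcal A$ holds trivially when $\mathcal A>(kn)^2$. Applying Lemma B.1 and letting $T\to\infty$, we obtain

$$
\Gamma^+(k,k+s)\ge(1-4\delta)^2\,\frac{kn}{sn+k}.
$$

Let $\delta\to0$ and $n\to\infty$. The limit is $k/s$ for $s\ge1$ and $\infty$ for $s=0$. ∎

## C The lower bounds for signed endpoints

### C.1 Responses that agree at the pins

Choose $2k-1$ distinct positive *pins*, and let $W$ be the monic polynomial with these roots. Let $Q_0,Q_1$ be coprime polynomials of degree $k$ with simple negative roots. Partial fractions give endpoints $f_c=P_c/Q_c\in\mathcal F_k$ with

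$$
f_1-f_0=\frac{W}{Q_0Q_1}.
$$

The endpoints agree at the pins. At any other $Z>0$, define the *progress* of a response $f$ as $(f(Z)-f_0(Z))/(f_1(Z)-f_0(Z))$.

**Lemma C.1.** *Let $0\le s\le k-1$, and suppose a sequence in $\mathcal F_{k+s}$ converges to $f_0$ at the pins. Along a subsequence, its progress converges at every other $Z>0$ to $VQ_1/Q$, where $U,V$ are real polynomials with*

$$
Q=UQ_0+VQ_1,\qquad \deg U,\ \deg V\le s .
$$

*The polynomial $Q$ has only real roots, and its coefficients are nonnegative with sum one.*

**Proof.** Write each response over its denominator $\prod_h(Z+\kappa_h)$, scaled to have coefficient sum one. The numerators have degree at most $2k-2$ and are bounded at $2k-1$ points. So along a subsequence, the numerators and denominators converge to polynomials $P$ and $Q$. The limit $Q$ is positive on $(0,\infty)$, and it has only real roots by Hurwitz's theorem.

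The polynomials $P_1Q-PQ_1$ and $PQ_0-P_0Q$ have degree at most $2k-1+s$ and vanish at the pins. Write them as $WU$ and $WV$. Since $P_1Q_0-P_0Q_1=W$, we get $UQ_0+VQ_1=Q$. Finally, $P/Q-f_0=WV/(QQ_0)$, which gives the stated progress. ∎

### C.2 Fewer than $2k$ heads

**Proof of Theorem 4.6(a).** Removing heads cannot decrease the minimum action, so it suffices to take $H=2k-1$. Choose the pins in $(0,1)$. For $n\ge2k$ and large $T$, take probes $T,T^2,\dots,T^n$, and set

$$
Q_0=\prod_{h=1}^k(Z+h),\qquad Q_1=\prod_{h=1}^k\Bigl(1+\frac{Z}{hT^{n+1}}\Bigr).
$$

At every probe, $Q_0/Q_1=Z^k(1+O(1/T))$. Say that a probe is *in transit* when its progress lies in $[1/4,3/4]$.

We claim that for large $T$ there is $\eta>0$ with the following property: a response in $\mathcal F_H$ that is within $\eta$ of $f_0$ at all pins has fewer than $2k$ probes in transit.

If not, Lemma C.1 gives $U,V$ of degree less than $k$, not both zero, and probes $\xi_1<\dots<\xi_{2k}$ such that

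$$
V(\xi_i)=r_i\,\xi_i^k\,U(\xi_i),\qquad r_i\in[1/4,4].
$$

The matrix with rows $(1,\xi_i,\dots,\xi_i^{k-1},r_i\xi_i^k,\dots,r_i\xi_i^{2k-1})$ is then singular. However, consecutive $\xi_i$ have ratio at least $T$. By the rearrangement inequality, the diagonal term of the determinant exceeds every other term in absolute value by a factor of at least $T/16^k$. For large $T$ the determinant is nonzero, which proves the claim.

Give each probe weight $(f_1-f_0)^{-2}$ and each pin weight $n^2/\eta^2$. The endpoint cost is $n$. A tracked path that moves some pin by more than $\eta$ has action at least $n^2$. On any other path, fewer than $2k$ probes are in transit at once, and each probe must gain progress $1/2$ while in transit. Cauchy–Schwarz then gives action at least $(n/2)^2/(2k)$.

By Lemma B.1, $\Gamma^\pm(k,H)\ge n/(8k)$. Let $n\to\infty$. ∎

### C.3 Fixed normalizers and bounded masses

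**Proof of Theorem 4.6(b).** Put $s=H-k\le k-3$. Use $2k-1$ of the given numbers as pins and the remaining number $\xi$ as a probe. For small $\epsilon>0$, take

$$
Q_0=\prod_{h=1}^k(Z+1+h\epsilon),\qquad Q_1=\prod_{h=1}^k(Z+2+h\epsilon).
$$

We claim that for all sufficiently small $\epsilon$ there is $\eta>0$ with the following property: no response in $\mathcal F_H$ that is within $\eta$ of $f_0$ at all pins has progress $1/2$ at $\xi$.

If not, then along a sequence $\epsilon\to0$, Lemma C.1 gives $U,V,Q$ with $UQ_0=VQ_1=Q/2$ at $\xi$. The linear map $(U,V)\mapsto UQ_0+VQ_1$ is injective on polynomials of degree less than $k$, even at $\epsilon=0$. So $U$ and $V$ stay bounded, and we may pass to a limit

$$
Q=U\,(Z+1)^k+V\,(Z+2)^k .
$$

This polynomial has only real roots. Both $U$ and $V$ are nonzero, because $Q(\xi)>0$.

Divide by $(Z+2)^{k+s}$ and substitute $x=(Z+1)/(Z+2)$. We obtain a polynomial with only real roots,

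$$
G(x)=x^k\widetilde U(x)+\widetilde V(x),\qquad \widetilde U,\widetilde V\ne0,\qquad\deg\widetilde V\le k-3 .
$$

Its derivative of order $k-2$ has a multiple root at $0$. For a polynomial with only real roots, Rolle's theorem and a count of roots show that a root of multiplicity $p\ge2$ of the derivative is a root of multiplicity $p+1$ of the polynomial. Applying this $k-2$ times shows that $x^k$ divides $G$. This forces $\widetilde V=0$, a contradiction, and the claim follows.

Fix such $\epsilon$ and $\eta$. Give the probe weight $1$ and each pin weight $\omega$. Every tracked path has progress $1/2$ at $\xi$ at some time, and at that time some pin has moved by more than $\eta$. Its action is thus at least $\omega\eta^2$, while the endpoint cost does not depend on $\omega$. Let $\omega\to\infty$ and apply Lemma B.1. ∎
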